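# SHAPLEY CREDIT CAN TURN SINGLE-AGENT POLICY LEARNING INTO ANY FINITE GAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact Counterfactual Shapley credit is known to produce a harmful return-to-go update at some shared-parameter policies. We show that the expected update can reproduce an arbitrary game, even without parameter sharing. Suppose the reference policy mixes the current policy with any positive amount of a fixed action distribution. Then every finite game is realized exactly, up to scale, in a tabular single-agent MDP, with one state acting as each player. The identity holds at all policies that avoid certain quitting actions, which the credit itself ranks last. The general construction is large, but a horizon-seven construction shows that finding an approximately stationary policy is PPAD-complete at constant accuracy. When the reference deletes actions, both the realization and the hardness hold for every efficient, symmetric rule that gives null actions zero credit, including nonlinear rules. The remaining reference in this family is the current policy itself. It is safe for tabular policies, but with shared parameters and continuous actions its update again realizes every finite game, together with any prescribed return on action profiles.

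## 1 INTRODUCTION

Retrospective credit assignment divides the outcome of an episode among its decisions and treats the shares as rewards. Counterfactual Shapley Credit Assignment (CSCA) does so by replacing actions with draws from a reference policy (Li et al., 2026). Its authors describe uniform, fixed, and self-baseline references, train with the last, and state a gradient equivalence for all of them.

Anonymous (2027) showed that the return-to-go update omits the effect of an action on earlier credit. Their counterexample uses the self-baseline and one shared parameter. Every state ranks its actions correctly, yet the combined update lowers the return at one parameter value. This leaves the global question open. If the update does not optimize the return, what does it do? It might optimize a nearby objective, behave well once parameters are untied, or be repaired by a different fair division of the outcome.

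We show that none of these hopes holds in general. The credit that a decision receives depends on how earlier decisions reached its state, and also on how later decisions finish the episode. These two dependencies can be set independently. The states of a single agent can therefore be given unrelated objectives, and every finite game arises in this way.

We study exact credit and the expected return-to-go update. The reference has the form $(1-\delta)\pi+\delta\mu$, where $\mu$ is a fixed action distribution. Our contributions are:

- **Every finite game occurs.** For every $\delta>0$ and every $\mu$, each finite game is realized exactly by the Shapley update on the non-quitting policies of a tabular MDP (Theorem 1).
- **Stationarity is intractable.** For every such rational reference, finding an approximately stationary tabular policy is PPAD-complete, with horizon seven, binary rewards, and constant accuracy (Theorem 2).
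- **Other fair rules fail too.** Under the deletion reference, the realization and the hardness use only efficiency, symmetry, and the null-player property.
- **The self-baseline is the only exception in this family.** At $\delta=0$, tabular stationary policies are near-optimal and easy to find (Corollary 2). With shared parameters and continuous actions, every game occurs again (Theorem 3).

## 2 Retrospective Credit as a Game

### 2.1 An Earlier Decision Changes a Later Preference

Consider a three-step task in which deleting a necessary action makes the return zero. The second step takes place at a state $y$ with two choices. The *direct* choice pays 100 and makes the third action unnecessary. The *detour* pays 90 and requires the third action. There are two ways to reach $y$, and only one of them requires the first action.

The Shapley rule splits the return equally among the necessary actions.

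| First action | Choice at $y$ | $(\phi_1,\phi_2,\phi_3)$ | $\phi_2+\phi_3$ |
|---|---|---|---|
| unnecessary | direct | $(0,100,0)$ | **100** |
| unnecessary | detour | $(0,45,45)$ | 90 |
| necessary | direct | $(50,50,0)$ | 50 |
| necessary | detour | $(30,30,30)$ | **60** |

The update at $y$ reads the last column. If a fraction $p$ of visits required the first action, the direct choice leads by $10-20p$. Thus $y$ responds to the policy used before it, although $y$ is a Markov state. Earlier states also respond to the policy at $y$. We next compute this interaction in general.

### 2.2 What Does a Stepwise Update Compare?

Consider a finite MDP with horizon $T$, action set $\mathcal A$, deterministic rewards, total reward $Y$, and objective $J=\mathbb E[Y]$. States include the time index. The reference policy is

$$\pi_{\rm ref}(\cdot\mid s)=(1-\delta)\pi(\cdot\mid s)+\delta\mu,\qquad \delta\in[0,1]. \tag{1}$$

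The *self-baseline* has $\delta=0$. Uniform and default-action references have $\delta=1$. The *deletion reference* has $\delta=1$ and always selects a null action $\bot$.

Let $v_\tau(S)$ be the expected counterfactual return when the positions in $S$ are retained and the others are replaced. We use the CSCA simulation rule, recalled in Appendix A.1. The Shapley values of $v_\tau$ are $\phi_1,\dots,\phi_T$. Call a credit rule *fair* if it has three properties:

- its scores sum to $v_\tau([T])-v_\tau(\varnothing)$;
- a position with no marginal effect receives zero;
- positions that are interchangeable in $v_\tau$ receive equal scores.

Linearity is not required.

For a state $s$ at time $t$ with visitation probability $d(s)>0$, define the *credit-to-go*

$$\Gamma(s,a)=\mathbb E_\pi\Big[\sum_{j\ge t}\phi_j\;\Big|\;S_t=s,\ A_t=a\Big].$$

If $\pi(a\mid s)=0$, the factual action is set to $a$. The same definition applies to other credit rules. With $z_t=\nabla_\theta\log\pi_\theta(A_t\mid S_t)$, the expected return-to-go update is

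$$h_\phi=\mathbb E\Big[\sum_t z_t\sum_{j\ge t}\phi_j\Big]=\sum_s d(s)\sum_a\nabla_\theta\pi_\theta(a\mid s)\,\Gamma(s,a). \tag{2}$$

Only differences between actions at the same state enter this update.

Now retain each position independently with probability $\rho$. Let $c_s(\rho)$ be the probability that the counterfactual trajectory visits $s$, given that the factual trajectory does. Retaining every earlier position replays the prefix, so $\rho^{t-1}\le c_s(\rho)\le1$. Let $Q^\rho$ be the ordinary action value of $\pi_\rho=\rho\pi+(1-\rho)\pi_{\rm ref}$. Primes denote derivatives in $\rho$.

**Proposition 1** (Credit-to-go). *Write $\Delta Q^\rho=Q^\rho(s,a)-Q^\rho(s,b)$. For Shapley credit,*

$$\Gamma(s,a)-\Gamma(s,b)=\int_0^1 c_s\,(\rho\,\Delta Q^\rho)'\,d\rho=\Delta Q^{1}-\int_0^1\rho\,c_s'\,\Delta Q^\rho\,d\rho. \tag{3}$$

The term $\Delta Q^1$ is the true value difference. The last integral is the omitted past credit identified by Anonymous (2027), here computed without their first-replacement assumption. It pairs a polynomial determined by the past with a polynomial determined by the future.

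In Section 2.1, $c_y=1-p+p\rho$ and $\Delta Q^\rho=100-90\rho$, which gives $10-20p$. In the two-step example of Anonymous (2027), $c_s=(1+\rho)/2$ and $\Delta Q^\rho=100$, which gives their credit difference of 75.

### 2.3 Every Finite Game Occurs

Our tasks use three kinds of states. At a *free state*, the action has no effect. At a *gate*, one action continues and all others quit. At a *choice state*, the actions in $[m]\subseteq\mathcal A$ continue and any others quit. Quitting leads to a sink with zero reward. A policy is *non-quitting* if it never selects a quitting action.

Payoff functions are extended to mixed strategies by expectation. Giving all players $m$ actions loses no generality, since actions can be duplicated.

**Theorem 1** (Exact realization of games). *Fix $m\ge2$, a finite action set $\mathcal A\supseteq[m]$, and a reference (1) with $\delta>0$. Let $U_1,\dots,U_n:[m]^n\to\mathbb R$ and $r_1,\dots,r_n:[m]\to[0,1]$ be arbitrary. There exist $\kappa>0$ and a finite MDP with rewards in $[0,1]$ and choice states $s_1,\dots,s_n$ such that every non-quitting policy, with $\sigma_i=\pi(\cdot\mid s_i)$, satisfies the following.*

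*(a) Each $s_i$ is visited with probability one, and $J(\pi)=1+\kappa\sum_i r_i(\sigma_i)$.*

*(b) For all $i$ and all $a,b\in[m]$, the Shapley credit-to-go satisfies*

$$\Gamma(s_i,a)-\Gamma(s_i,b)=\kappa\big[U_i(a,\sigma_{-i})-U_i(b,\sigma_{-i})\big]. \tag{4}$$

*(c) At every gate and choice state, each quitting action has strictly less credit-to-go than each continuing action.*

*Under the deletion reference, with $\bot\notin[m]$ and all $r_i=0$, the same MDP has these properties for every fair credit rule.*

By (a), the true task consists of $n$ independent bandit problems. By (b), the learner instead plays an unrelated game. Equation (2) becomes $\kappa$ times the simultaneous gradient of that game.

The construction uses the number of gates in an episode to pass information between states. Each choice perturbs the distribution of this number, and a final random segment decodes the perturbations into payoffs. The main difficulty is that all distributions must remain positive, while their positive parts create payoffs of their own. We cancel these unwanted payoffs exactly and keep every desired payoff independently adjustable. The proof is in Appendix A.2.

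## 3 Consequences for Policy Learning

### 3.1 Which Dynamics Can Occur?

For tabular softmax policies, the natural-gradient flow (Kakade, 2001) driven by credit-to-go is

$$\dot\pi(a\mid s)=\pi(a\mid s)\Big[\Gamma(s,a)-\sum_b\pi(b\mid s)\Gamma(s,b)\Big]. \tag{5}$$

Under Theorem 1, this is the replicator dynamics of the prescribed game.

**Corollary 1** (Tabular learning dynamics). *Fix a reference with $\delta>0$ and at least two actions, and use Shapley credit.*

*(a) There is an MDP with nonconstant return in which $h_\phi=-\nabla J$ throughout the class of non-quitting softmax policies.*

*(b) Let $f$ be a $C^1$ vector field on $\mathbb R^d$. For any compact set and any tolerance, there is an MDP in which (5) has an invariant $d$-dimensional family of non-quitting policies. On this family the flow is $\dot z=\kappa\tilde f(z)$, where $\tilde f$ approximates $f$ to that tolerance in $C^1$ on the compact set.*

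*(c) Under the deletion reference with three actions, there is an MDP in which (5) fails to converge from almost every full-support initial policy. This holds for every fair rule.*

Appendix A.4 gives the proof. These statements concern particular updates. We next ask whether a better optimizer could avoid the problem.

### 3.2 Stationary Policies Are Hard to Find

Call a full-support policy *$\varepsilon$-stationary* if every reachable state satisfies

$$\max_a\Gamma(s,a)-\sum_a\pi(a\mid s)\Gamma(s,a)\le\varepsilon. \tag{6}$$

This says that the learning signal recommends no substantial change. It does not require a good return.

The MDP in Theorem 1 has exponential horizon, and its scale $\kappa$ may be very small. Hardness therefore needs a separate construction.

**Theorem 2** (Complexity of stationarity). *Fix a finite action set with $|\mathcal A|\ge2$ and a rational reference (1) with $\delta>0$. There is a constant $\varepsilon_0>0$, depending only on these choices, such that finding an $\varepsilon_0$-stationary policy for Shapley credit is PPAD-complete. The inputs are explicitly given MDPs with horizon seven and rewards in $\{0,1\}$.*

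*Under the deletion reference with $|\mathcal A|\ge3$, the problem is PPAD-hard for every fair rule.*

Unless all PPAD problems can be solved in polynomial time, no deterministic algorithm always reaches (6) in polynomial time, even with the full model. Dynamic programming finds an optimal policy for the same MDPs. Restoring the omitted credit, which is the purpose of RECAP (Anonymous, 2027), turns (3) back into the true value difference. Exact compensation thus takes the stationarity problem from PPAD-complete to polynomial time.

The proof is in Appendix A.3.

## 4 When Does the Self-Baseline Help?

At $\delta=0$, the policy $\pi_\rho$ equals $\pi$. The future polynomial in (3) is then constant.

**Corollary 2** (Tabular self-baseline). *Suppose $\delta=0$ and rewards lie in $[0,1]$. At a state of time $t$, Shapley credit-to-go differences equal the true value differences times a common factor in $[1/t,1]$. Every $\varepsilon$-stationary policy is $T^2\varepsilon$-optimal, and one can be found in polynomial time.*

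Together with Theorem 2, this classifies the tabular problem for all rational references (1). The self-baseline is tractable, and any fixed positive perturbation of it is PPAD-complete.

This protection is lost when states share parameters. The next result is in the setting of Anonymous (2027): self-baseline, deterministic dynamics, continuous actions, and no remerging.

**Theorem 3** (Self-baseline with shared parameters). *Let $U_1,\dots,U_n,R:[m]^n\to\mathbb R$ be arbitrary, and put $\sigma_i=\mathrm{softmax}(\theta_i)$. There exist a task with horizon $n+1$ and action set $[m]\times[0,1]$, and a shared-parameter policy $\pi_\theta$, such that self-baseline Shapley credit satisfies*

$$J(\theta)=R(\sigma),\qquad h_\phi(\theta)=\big(\nabla_{\theta_i}U_i(\sigma)\big)_{i=1}^n\qquad\text{for every }\theta. \tag{7}$$

The return and the update can therefore be prescribed separately. Taking $U_i=-R$ makes the update exact gradient descent on the return at every parameter value. Both results are proved in Appendix A.4.

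## 5 Related Work

The closest work is Anonymous (2027), which identifies the omitted credit, gives a local descent example, and derives a residual formula that we use for Theorem 3. The counterfactual rule is due to Li et al. (2026). Doron-Arad & Mossel (2026) show that fair credit can lead a single creator to choose the construction with the lowest welfare. The ranking reversal in Section 2.1 is a temporal form of that incentive. Our results concern the interaction of many such incentives within one policy. Nota & Thomas (2020) show that a different update, which drops a discount factor, need not be a gradient and can approach a pessimal policy.

Treating successive decisions as players goes back to work on time inconsistency (Strotz, 1955); see Lesmana & Pun (2021) for reinforcement learning. Paying each player its own Shapley value is closely tied to potential games (Ui, 2000). We find that sums of current and later values produce all games. Andrade et al. (2021) show that replicator dynamics in games can approximate arbitrary dynamical systems, and Corollary 1(b) carries that phenomenon to a single agent. Our proofs use the multilinear extension of Owen (1972), the hard games of Rubinstein (2018), and a three-player game of Jordan (1993).

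## 6 Conclusion

The update-visibility gap is large enough to contain every finite game. For references of the form (1) other than the self-baseline, this occurs with tabular policies and makes stationarity PPAD-complete. Under action deletion, no fair rule avoids it. The self-baseline protects tabular learning but does not protect learning with shared parameters.

These are worst-case results, and they do not say how often such interactions arise in practice. They concern the CSCA simulation rule and the full credit-to-go. We have not analyzed bootstrapped critics or decaying traces. Theorem 1 gives no useful bound on its scale, and we do not know the smallest horizon for Theorem 2.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. The appendix gives every construction and proof, and states each external result where it is used.

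## A Appendix

### A.1 Counterfactual Credit

#### A.1.1 The Simulation Rule

The counterfactual trajectory starts at the factual initial state. At a replaced position, it draws an action from $\pi_{\rm ref}$. At a retained position, it reuses the factual action if the two states agree, and otherwise draws from $\pi$. It reuses the factual transition if both state and action agree, and otherwise draws a fresh transition. The value $v_\tau(S)$ is its expected return given $\tau$, when $S$ is the retained set.

#### A.1.2 Proof of Proposition 1

Retain position $k$ independently with probability $\rho_k$, and let $F_\tau(\rho_1,\dots,\rho_T)$ be the mean of $v_\tau(S)$. Owen's (1972) formula states that

$$\phi_j=\int_0^1\partial_jF_\tau(\rho,\dots,\rho)\,d\rho.$$

Generate the factual and counterfactual trajectories together, one step at a time. Given both histories, a reused action is a fresh draw from $\pi$ at the common state. A reused transition likewise has the true transition law. From any joint history, the counterfactual continuation is therefore an ordinary rollout of the policies $\rho_k\pi+(1-\rho_k)\pi_{\rm ref}$.

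Condition on $S_t=s$ and fix the factual action $a$. Consider the event that the counterfactual visits $s$ and position $t$ is retained. Its probability is $c_s(\rho_{<t})\rho_t$, where the notation now allows unequal retention probabilities. Outside this event, the counterfactual law does not depend on $a$. On the event, the prefix does not depend on $a$, and the remaining expected reward is $Q^{\rho_{>t}}(s,a)$. Hence

$$\mathbb E[F_\tau\mid s,a]-\mathbb E[F_\tau\mid s,b]=c_s(\rho_{<t})\,\rho_t\,\big[Q^{\rho_{>t}}(s,a)-Q^{\rho_{>t}}(s,b)\big].$$

Apply $\sum_{j\ge t}\partial_j$ and integrate along the diagonal. This gives the first equality in (3). Integration by parts and $c_s(1)=1$ give the second. ∎

#### A.1.3 Gates and Corridors

Assume $\delta>0$. Choose an action $a^+$ with $\mu(a^+)<1$ as the continuing action at gates. Put

$$w=1-\delta(1-\rho),\qquad x=w+(1-w)\mu(a^+),\qquad \omega=w+(1-w)\mu([m]).$$

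Then $\pi_\rho=w\pi+(1-w)\mu$. If $\pi$ is non-quitting, $\pi_\rho$ continues with probability $x$ at a gate and $\omega$ at a choice state. On $[0,1]$, the functions $w,x,\omega$ are affine, nondecreasing, and between $\rho$ and $1$. Since $x$ is nonconstant, polynomials in $\rho$ can be written as polynomials in $x$. The point $\rho=1$ corresponds to $x=1$. All integrals below are over $\rho\in[0,1]$.

Let $g=\sum_{\ell=0}^Ng_\ell x^\ell$ have nonnegative coefficients with $g(1)\le1$. A *corridor* of length $N$ has $N+1$ paths with a common exit. Path $\ell$ consists of $\ell$ gates followed by $N-\ell$ free states. *Entering with polynomial $g$* means that the incoming transition selects path $\ell$ with probability $g_\ell$, and the sink with the remaining probability. For non-quitting $\pi$, the policy $\pi_\rho$ then reaches the exit with probability $g(x)$. Write

$$\beta_N=\frac{1+x+\dots+x^N}{N+1}.$$

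Transitions from free states, including the sink, are deterministic. The *goal reward* is one, and is paid on the last step if the episode finishes without entering the sink.

**Lemma 1** (All fair rules agree). *Suppose the goal reward is the only reward, and use the deletion reference with $\bot\notin[m]$. Under any policy, every fair rule divides $Y$ equally among the steps taken at gates and choice states.*

*Proof.* Let $E$ be the set of these steps. Replacing an action at a free state changes nothing. The counterfactual thus follows the factual states until the first replaced position in $E$, where it quits. So $v_\tau(S)=Y\,\mathbf 1\{E\subseteq S\}$. Positions outside $E$ are null, and positions in $E$ are interchangeable. Efficiency determines their common score. ∎

By Lemma 1, it suffices to prove Theorems 1 and 2 for Shapley credit.

### A.2 Proof of Theorem 1

#### A.2.1 The Task

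Fix the integers

$$D=n(2m)^n+2,\qquad L=n(D+2)+1,\qquad N=m^nL,\qquad N_*=n(N+1)+2.$$

The task is a chain. It starts at a gate leading to $s_1$. At $s_j$, action $a\in[m]$ pays $\kappa r_j(a)$ and enters a corridor of length $N$ with polynomial $g_{j,a}$. All these actions use the same corridor. Its exit is $s_{j+1}$ if $j<n$, and one further gate if $j=n$. That gate enters a final corridor of length $N_*$ with polynomial $g_*$, which ends at the goal.

We will choose nonzero polynomials $M_1,\dots,M_n$ of degree at most $D$, with $M_j(1)=0$. For a small $\epsilon>0$, set

$$f_{j,a}=M_j\,x^{(a-1)m^{j-1}L},\qquad g_{j,a}=\beta_N+\epsilon\Big(\omega f_{j,a}-(1-w)\sum_{b\in[m]}\mu(b)f_{j,b}\Big). \tag{8}$$

Each $g_{j,a}$ has degree at most $N$ and value one at $x=1$. Its coefficients are positive for small $\epsilon$. We will also arrange that $g_*$ has positive coefficients and $g_*(1)=1$. A non-quitting policy then reaches every $s_j$ and the goal with probability one, which proves (a).

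Under $\pi_\rho$, the probability of passing $s_j$ and its corridor is $\overline G_j=\sum_a\sigma_j(a)G_{j,a}$, where

$$G_{j,a}=w\,g_{j,a}+(1-w)\sum_{b\in[m]}\mu(b)g_{j,b}.$$

Substituting (8) and using $\omega-(1-w)\mu([m])=w$ gives

$$G_{j,a}=\omega\beta_N+\epsilon F_{j,a},\qquad F_{j,a}:=w\omega f_{j,a},\qquad g_{j,a}-g_{j,1}=\epsilon\,\omega\,(f_{j,a}-f_{j,1}). \tag{9}$$

#### A.2.2 Payoffs as Linear Functionals

The factual trajectory visits $s_i$ surely, so conditioning on this visit has no effect. Thus $c_{s_i}=x\prod_{j<i}\overline G_j$. The goal reward contributes $g_{i,a}\,x\,g_*\prod_{j>i}\overline G_j$ to $Q^\rho(s_i,a)$. At $\rho=1$, this contribution is one for every $a\in[m]$.

By (3), the difference $\Gamma(s_i,a)-\Gamma(s_i,1)$ is affine in each $\sigma_j$ with $j\ne i$, and does not depend on $\sigma_i$. This remains true with the rewards $\kappa r_j$ included. It therefore suffices to prove (4) at pure profiles, with $b=1$.

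For $\mathbf a\in[m]^n$ with $a_i\ne1$, define

$$K_{i,\mathbf a}=\rho\,x\,\Big(x\prod_{j<i}G_{j,a_j}\Big)'\,(g_{i,a_i}-g_{i,1})\prod_{j>i}G_{j,a_j}.$$

This polynomial has degree at most $N_*$. When the other players use $\mathbf a_{-i}$, the second form of (3) gives

$$\Gamma(s_i,a_i)-\Gamma(s_i,1)=\kappa B_{i,\mathbf a}-\int K_{i,\mathbf a}\,g_*. \tag{10}$$

Here $\kappa B_{i,\mathbf a}$ is the contribution of the rewards $\kappa r_j$. These are paid before the final corridor, so $B_{i,\mathbf a}$ depends on neither $g_*$ nor $\kappa$.

We will make the polynomials $K_{i,\mathbf a}$ orthogonal to $\beta_{N_*}$ and linearly independent. Orthogonality removes the payoffs created by a uniform final corridor. Independence lets a perturbation of that corridor prescribe all payoffs.

#### A.2.3 Cancelling the Unwanted Payoffs

Expand using (9):

$$K_{i,\mathbf a}=\sum_{I\subseteq[n],\ i\in I}\epsilon^{|I|}K_{i,\mathbf a,I}.$$

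The set $I$ records the factors in which the perturbation is selected. The polynomial $K_{i,\mathbf a,I}$ is linear in each $M_j$ with $j\in I$, and involves no other $M_j$.

Choose $M_1,\dots,M_n$ in order. At stage $j$, select a real value $\xi_j$ of the variable $x$ that is not a root of $xw\omega M_1\cdots M_{j-1}$. Impose

$$M_j(1)=0,\qquad M_j(\xi_j)=0,\qquad \int K_{i,\mathbf a,I}\,\beta_{N_*}=0\quad\text{whenever }\max I=j.$$

With the earlier polynomials fixed, these are homogeneous linear equations in the $D+1$ coefficients of $M_j$. There are at most $2+nm^n2^n=D$ equations, so a nonzero solution exists. After stage $n$,

$$\int K_{i,\mathbf a}\,\beta_{N_*}=0\qquad\text{for all }(i,\mathbf a)\text{ and all }\epsilon. \tag{11}$$

#### A.2.4 Linear Independence

For every $i\in[n]$ and every $\mathbf a\in[m]^n$, including those with $a_i=1$, put

$$R_{i,\mathbf a}=\Big(x\prod_{j<i}F_{j,a_j}\Big)'\prod_{j\ge i}F_{j,a_j}.$$

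We first show that these $nm^n$ polynomials are independent.

Let $e(\mathbf a)=L\sum_j(a_j-1)m^{j-1}$. Every monomial of $R_{i,\mathbf a}$ has its exponent in $[e(\mathbf a),\,e(\mathbf a)+n(D+2)]$. Different profiles give different multiples of $L$, so these intervals are disjoint. We may therefore fix $\mathbf a$.

Dividing by a common nonzero polynomial gives

$$\frac{R_{i,\mathbf a}}{x\prod_jF_{j,a_j}}=\frac{x'}{x}+\sum_{j<i}\frac{F_{j,a_j}'}{F_{j,a_j}}.$$

For $i=1$, this function is nonzero. For $i\ge2$, it has a pole at $\xi_{i-1}$. By the choice of $\xi_{i-1}$, none of the functions with a smaller index has a pole there. The $n$ functions are thus independent.

The coefficient of $\epsilon^n$ in $K_{i,\mathbf a}$ satisfies

$$w\,K_{i,\mathbf a,[n]}=\rho\,x\,\big(R_{i,\mathbf a}-R_{i,(1,\mathbf a_{-i})}\big).$$

Hence these leading coefficients are independent as $(i,\mathbf a)$ ranges over the pairs with $a_i\ne1$.

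The Gram determinant of the $K_{i,\mathbf a}$ in $L^2[0,1]$ is a polynomial in $\epsilon$. Its leading coefficient is the Gram determinant of the $K_{i,\mathbf a,[n]}$, which is nonzero. So the $K_{i,\mathbf a}$ are independent for all sufficiently small $\epsilon>0$.

#### A.2.5 Installing the Game

Fix such an $\epsilon$. Inverting the Gram matrix gives a polynomial $q_0$ in the span of the $K_{i,\mathbf a}$ with

$$\int K_{i,\mathbf a}\,q_0=B_{i,\mathbf a}-U_i(\mathbf a)+U_i(1,\mathbf a_{-i})\qquad\text{for all }(i,\mathbf a)\text{ with }a_i\neq 1.$$

Set

$$g_*=\beta_{N_*}+\kappa\big(q_0-q_0(1)\beta_{N_*}\big).$$

This polynomial has degree at most $N_*$ and satisfies $g_*(1)=1$. For small $\kappa\in(0,1]$, its coefficients are positive. Equations (10) and (11) now give (4), which proves (b).

For (c), note that a quitting action has $Q^\rho=0$. At $\epsilon=\kappa=0$, the value of a continuing action is a possibly empty product $Q_0$ of factors $x,\omega,\beta_N,\beta_{N_*}$. Such a product is nondecreasing and is positive on $(0,1]$. Hence any function $c$ with $\rho^{T-1}\le c\le1$ satisfies

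$$\int c\,(\rho Q_0)'\ge\int\rho^{T-1}Q_0>0.$$

The horizon and state set do not depend on $\epsilon$ or $\kappa$. The coefficients of $Q^\rho$ depend continuously on the rewards and corridor probabilities, uniformly in $\sigma$. Choose $\epsilon$ small enough to preserve these strict inequalities at $\kappa=0$, and then choose $\kappa$ small enough to preserve them again. Proposition 1 gives (c). ∎

### A.3 Proof of Theorem 2

We use Theorem 1 of Rubinstein (2018): for some absolute constant, finding a Nash equilibrium to that additive accuracy is PPAD-complete in bipartite, degree-three polymatrix games with two actions per player and normalized payoffs.

Label the two choice actions $0$ and $1$. For the claim about fair rules, take both different from $\bot$. Let the game have $n$ players, and let $p_k$ be the probability that player $k$ selects action $1$. Its gain from action $1$ over action $0$ is

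$$\gamma_k(p)=b_k+\sum_{l\sim k}W_{kl}\,p_l.$$

After scaling by an absolute constant, $|b_k|,|W_{kl}|\le1$. We index left players by $i$ and right players by $j$. Constants in $O(\cdot)$ depend only on $\mathcal A$, $\delta$, and $\mu$.

#### A.3.1 Reading the Route to a State

The polynomials $1$, $1-\rho$, $x^2$, and $(1-\rho)x^2$ form a basis of the polynomials of degree at most three. On this space, the integral pairing is nondegenerate and $q\mapsto(\rho q)'$ is invertible. There is therefore a rational polynomial $q$ of degree at most three such that $\Lambda(f)=\int f\,(\rho q)'$ satisfies

$$\Lambda(1)=1,\qquad\Lambda(x^2)=-1,\qquad\Lambda(1-\rho)=\Lambda\big((1-\rho)x^2\big)=0. \tag{12}$$

In particular, $q(1)=\Lambda(1)=1$.

Under deletion, $q=-204+1050x-1580x^2+735x^3$. The equal-split rule gives a direct check. With one necessary earlier step, $\sum_\ell q_\ell\frac{\ell+1}{\ell+2}=1$. With three, $\sum_\ell q_\ell\frac{\ell+1}{\ell+4}=-1$.

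#### A.3.2 The Horizon-Seven Task

Fix a sufficiently small rational constant $\kappa\in(0,1]$. The goal reward is the only reward.

Each right player has a choice state $y_j$ at time 4. Action $a\in\{0,1\}$ enters a corridor of length three with polynomial $\frac12\beta_3+a\kappa q$, and this corridor ends at the goal. Two routes, occupying times 2 and 3, lead to $y_j$. Route $(j,+)$ has two free states, and route $(j,-)$ has two gates.

The initial state is uniform over $n$ states: a choice state $u_i$ for each left player, and a gate $o_j$ for each right player. Their continuing actions have the following transitions.

| State and action | Destination | Probability |
|---|---|---|
| $u_i,\ a$ | route $(j,\pm)$, for each $j\sim i$ | $\big(4+a(W_{ij}\pm W_{ji})\big)/48$ |
| $u_i,\ a$ | a path of free states to the goal | $\big(3+a(\kappa b_i-\frac12\sum_{j\sim i}W_{ij})\big)/24$ |
| $o_j,\ a^+$ | route $(j,\pm)$ | $(24\pm b_j)/48$ |

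From $u_i$, the routes have total probability at most $30/48$, and the free path has probability in $[1/48,11/48]$. The remaining probability goes to the sink. The MDP has $O(n)$ states.

**Left players.** Let $\pi$ be non-quitting, with choice probabilities $p$. At time 1 we have $c_s=1$, so credit differences equal true value differences. The value of $y_j$ is $\frac12+\kappa p_j$. The table gives

$$\Gamma(u_i,1)-\Gamma(u_i,0)=\frac1{24}\Big[\sum_{j\sim i}W_{ij}\big(\tfrac12+\kappa p_j\big)+\kappa b_i-\tfrac12\sum_{j\sim i}W_{ij}\Big]=\frac{\kappa\,\gamma_i(p)}{24}. \tag{13}$$

**Right players.** Condition on the factual initial state $u$, first action $a$, and route to $y_j$. The counterfactual uses the same first action with probability $1-(1-\rho)(1-\pi_{\rm ref}(a\mid u))$. It then follows the same route, which it passes with probability $1$ or $x^2$. Every other first action has probability proportional to $1-\rho$, and then reaches $y_j$ with a probability in the span of $1$ and $x^2$. Averaging gives

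$$c_{y_j}=\Pr(+\mid y_j)+\Pr(-\mid y_j)\,x^2+(1-\rho)(\alpha_0+\alpha_1x^2),$$

where $\alpha_0$ and $\alpha_1$ do not depend on $\rho$. The action-value difference at $y_j$ is $\kappa q$. By (3), (12), and the table,

$$\Gamma(y_j,1)-\Gamma(y_j,0)=\kappa\big[\Pr(+\mid y_j)-\Pr(-\mid y_j)\big]=\frac{\kappa\,\gamma_j(p)}{24\,n\,d(y_j)}. \tag{14}$$

Moreover, $n\,d(y_j)=1+\sum_{i\sim j}(4+p_iW_{ij})/24\in[1,2]$. At every choice state, the credit difference is thus $\gamma_k(p)$ times a factor in $[\kappa/48,\kappa/24]$.

#### A.3.3 From Stationarity to Equilibrium

Let $\pi$ be $\varepsilon$-stationary. Obtain $\bar\pi$ by conditioning on not quitting at each state, and let $p$ be its choice probabilities.

We first show, by backward induction on time, that $\pi$ quits with probability at most $1000\varepsilon$ at every state. Consider a continuing action at a gate or choice state $s$. Its value under $\bar\pi_\rho$ is $Q_0+O(\kappa)$ coefficientwise, where $Q_0$ is obtained by dropping the terms containing $q$.

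The polynomial $Q_0$ is a nonnegative combination of products of at most six factors from $\{x,\omega\}$, with total weight at least $1/48$. Therefore $(\rho Q_0)'\ge Q_0\ge\rho^6/48$. The function $c_s$ of the actual policy $\pi$ is at least $\rho^6$, so

$$\int c_s\,(\rho Q_0)'\ge\frac1{624}.$$

By the induction hypothesis and the bounded horizon, replacing $\bar\pi$ by $\pi$ changes the coefficients of the action value by $O(\varepsilon)$. For small constants $\kappa$ and $\varepsilon$, the continuing action thus beats quitting by at least $1/1000$. Condition (6) now bounds the quitting probability at $s$ by $1000\varepsilon$. This completes the induction.

At most four initial states lead to any $y_j$. Replacing $\bar\pi$ by $\pi$ therefore changes both $n\,d(y_j)$ and $n\,d(y_j)c_{y_j}(\rho)$ by $O(\varepsilon)$, uniformly in $\rho$. The first quantity is at least one under $\bar\pi$, so $c_{y_j}$ changes by $O(\varepsilon)$. By (3), the credit differences under $\pi$ are within $O(\varepsilon)$ of (13) and (14).

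By (6), the probability of any action times its credit deficit is at most $\varepsilon$. Apply this to the action that is worse for player $k$ in the game. Its probability under $p$, multiplied by $|\gamma_k(p)|$, is $O(\varepsilon/\kappa)$. This product is the player's regret. So $p$ is an $O(\varepsilon/\kappa)$-Nash equilibrium, and a small constant $\varepsilon_0$ gives PPAD-hardness. Lemma 1 extends the hardness to every fair rule under deletion.

#### A.3.4 Membership in PPAD

Given any input MDP, discard its unreachable states. Let $\Pi_\eta$ be the polytope of policies whose probabilities are all at least a small constant $\eta$. Fix an action $a_0$, and put $\widetilde\Gamma(s,a)=\Gamma(s,a)-\Gamma(s,a_0)$. These differences are bounded by a constant. Define

$$\Phi(\pi)=\mathrm{Proj}_{\Pi_\eta}\big(\pi+\widetilde\Gamma^\pi\big),$$

using Euclidean projection.

A backward recursion computes the polynomials $Q^\rho$. A forward recursion on pairs of factual and counterfactual states computes $d(s)c_s$. By (3), $\Phi$ is computable in polynomial time. The only policy-dependent denominators in $\widetilde\Gamma$ are $d(s)\ge(\eta p_{\min})^7$, where $p_{\min}$ is the least positive probability in the input. Thus $\Phi$ has a Lipschitz constant of polynomial bit length.

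For a polynomially computable and polynomially continuous self-map of a rational polytope, finding a point with $\|\Phi(\pi)-\pi\|_\infty\le\eta$ is in PPAD (Etessami & Yannakakis, 2010). At such a point, the projection inequality gives

$$\sum_a\big(\pi'(a\mid s)-\pi(a\mid s)\big)\Gamma(s,a)\le O(\eta)\qquad\text{for all }s\text{ and all }\pi'\in\Pi_\eta.$$

Let $\pi'$ place as much mass as possible on a best action. The left side of (6) is then $O(\eta)$, which is at most $\varepsilon_0$ for small $\eta$. ∎

### A.4 Dynamics and the Self-Baseline

#### A.4.1 Proof of Corollary 1

**Part (a).** Apply Theorem 1 with nonconstant $r_i$ and $U_i(\mathbf a)=-r_i(a_i)$. Then use (2).

**Part (b).** Let $\mathrm{sig}$ be the coordinatewise logistic function. Networks $\tilde f(z)=C\,\mathrm{sig}(Bz+b)$ are dense in $C^1$ on compact sets (Hornik, 1991). By adding units with zero output weight, we may assume that $B$ is injective.

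Take two groups of binary players, each with one player per hidden unit. If their probability vectors are $p^{(1)}$ and $p^{(2)}$, let their vectors of payoff gains be $BCp^{(2)}$ and $BCp^{(1)}$. Realize this game by Theorem 1. Under (5), the log-odds satisfy

$$\dot\zeta^{(1)}=\kappa BC\,\mathrm{sig}(\zeta^{(2)}),\qquad\dot\zeta^{(2)}=\kappa BC\,\mathrm{sig}(\zeta^{(1)}).$$

The set $\zeta^{(1)}=\zeta^{(2)}=Bz+b$ is invariant, and on it $\dot z=\kappa\tilde f(z)$.

**Part (c).** Apply Theorem 1 with $r_i=0$ to Jordan's (1993) game, whose gains are

$$\gamma_1=2p_2-1,\qquad\gamma_2=2p_3-1,\qquad\gamma_3=1-2p_1.$$

At an equilibrium, $p_1>1/2$ would force $p_3=p_2=p_1=0$, and $p_1<1/2$ would force $p_3=p_2=p_1=1$. Hence $p_1=1/2$, and indifference gives $p_2=p_3=1/2$.

The policy at free states does not move and does not affect other coordinates, so we omit it. By Lemma 1, quitting has zero credit-to-go, while a continuing action receives at least $1/T$ times its success probability. Quitting probabilities therefore decrease under (5). Along a full-support trajectory, success probabilities consequently stay bounded below, and quitting probabilities tend to zero.

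Suppose such a trajectory converges. Its limit is non-quitting. Every gate and choice state has positive visitation probability at the limit, so the vector field extends smoothly to a neighborhood of it. The limit must be a Nash equilibrium. Otherwise, the log-ratio of a strictly better action to an action in the limiting support would tend to $+\infty$, which is impossible.

The non-quitting policies form an invariant face. On this face, the Jacobian at the unique equilibrium has eigenvalues $-\kappa/2$ and $(\kappa/2)e^{\pm\mathrm i\pi/3}$. The full Jacobian thus has an eigenvalue with positive real part. By the center-stable manifold theorem (Shub, 1987), trajectories that remain near this point lie in a $C^1$ submanifold of positive codimension.

Every convergent trajectory lies in this submanifold at some integer time. Finite-time flow maps are diffeomorphisms of the interior of the policy space. The convergent initial policies are therefore contained in a countable union of null sets. ∎

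#### A.4.2 Proof of Corollary 2

When $\delta=0$, Eq. (3) reduces to $\Delta Q^1\int c_s$, and $\int c_s\in[1/t,1]$. Condition (6) therefore bounds every true advantage by $T\varepsilon$. Summing advantages along an optimal policy gives $J^*-J(\pi)\le T^2\varepsilon$.

For the converse, assume $\varepsilon\le1$, and compute a policy that is optimal at every state by dynamic programming. Mix it with the uniform policy, using weight $\eta=\varepsilon/T^2$. At every state, the resulting policy satisfies

$$\max_aQ^\pi(s,a)-V^\pi(s)\le V^*(s)-V^\pi(s)\le\eta T^2=\varepsilon.$$

Since $\int c_s\le1$, it is $\varepsilon$-stationary. ∎

#### A.4.3 Proof of Theorem 3

Put $T=n+1$ and $H=\sum_{t=1}^T1/t$. Add a player $T$ whose action is uniform and affects no payoff. Assign it the payoff $U_T=HR-\sum_{i\le n}U_i$.

The initial state is a uniform context $k\in\mathbb Z_T$. In context $k$, player $i$ moves at the time $t(i,k)\in[T]$ congruent to $i-k$ modulo $T$. At that time, the policy draws $a_i\sim\sigma_i$ together with an independent uniform tag in $[0,1]$. The state records the full history. The only reward is a terminal reward $Y_k(a_1,\dots,a_n)$, chosen below.

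A replacement changes the tag almost surely, and the trajectories never remerge. Theorem 2 and Appendix A.3 of Anonymous (2027) then give $\phi_j=\sum_{l\ge j}\Delta_l/l$, where $\Delta_l$ is the change in conditional expected return at step $l$. The $\Delta_l$ are martingale differences, so $\mathbb E[z_t\Delta_l\mid k]=0$ for $l\ne t$. Hence

$$\mathbb E\Big[z_t\sum_{j\ge t}\phi_j\;\Big|\;k\Big]=\frac1t\,\mathbb E[z_tY\mid k].$$

Let $C_{ik}=1/t(i,k)$. The block of $h_\phi$ corresponding to $\theta_i$ is

$$\nabla_{\theta_i}\,\frac1T\sum_kC_{ik}Y_k(\sigma). \tag{15}$$

The matrix $C$ is circulant. Its eigenvalues are $\sum_{t=1}^T\zeta^t/t$, where $\zeta^T=1$. The eigenvalue at $\zeta=1$ is $H$. For $\zeta\ne1$,

$$(1-\zeta)\sum_{t=1}^T\frac{\zeta^{t-1}}t=1-\sum_{t=1}^{T-1}\Big(\frac1t-\frac1{t+1}\Big)\zeta^t-\frac{\zeta^T}T.$$

The subtracted weights are positive and sum to one, and $\mathrm{Re}\,\zeta<1$. The right side therefore has positive real part. So $C$ is invertible.

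For each profile $\mathbf a$, choose the rewards by solving

$$\frac1T\sum_kC_{ik}Y_k(\mathbf a)=U_i(\mathbf a),\qquad i=1,\dots,T.$$

Equation (15) gives the prescribed update. Each column of $C$ sums to $H$, so summing these equations gives $\frac1T\sum_kY_k=R$. This is the prescribed return. ∎
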